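# Generic Nonparametric Identification of Rank-Dependent Peer Effects Without Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study network games in which each agent responds to an unknown smooth function of her friends' ranked outcomes. The quantile peer effect model is the linear case. The data are many independent small networks with observed links and continuous outcomes, and best responses are contractions. Unobserved types may depend on one another and on the network in any way, provided that they have a smooth positive density. I show that ties between outcomes can replace instruments. For almost every type density and almost every profile of responses, an agent's response function is identified up to a constant if and only if a path leads from her to someone who has at least two friends, not all of whom are her friends. A parallel result holds for nonseparable responses when nobody names everyone else. For the quantile model, and type densities that are constant on no line segment, I characterize the identified set among linear rank-dependent models. In groups of three or more, identification then fails only at the linear-in-means model. I also construct an estimator of the quantile coefficients that is minimax rate-optimal in groups, under smoothness and instrument-strength bounds.

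## 1 Introduction

Since Manski (1993), the central difficulty in the study of social interactions has been that friends resemble each other for reasons other than influence. They select one another on unobserved traits, and they face common shocks. In the linear-in-means (LIM) model, these correlated effects can reproduce any endogenous peer effect. Researchers therefore rely on excluded characteristics, random assignment, covariance restrictions, or a model of link formation.

Houndetoungan (2025) replaces the peer average with several quantiles of peer outcomes and finds that low, middle and high peers often have different effects. He identifies the model through an exogenous network, exogenous covariates and a rank condition. Two questions remain. Can such patterns be distinguished from unobserved sorting? And can the shape of the response be learned without first choosing a functional form?

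In this paper, I show that the answer to both questions is generically yes, and that rank dependence is the reason. When two of an agent's friends exchange ranks, their weights are exchanged too, so her best response has a kink. The kink spreads to those who name her, and then to those who name them. Correlated effects with a smooth density cannot imitate it. A tie in one part of the network thus moves an agent's friends in a way that is excluded from her own equation.

The main result (Theorem 4.1) lets every agent have her own unknown smooth response to her friends' ranked outcomes. The responses must form a contraction, and types must have a smooth positive density given the network. No covariate, independence condition or moment restriction is used. For almost every such structure, an agent's marginal peer effects are identified at all peer outcomes exactly when a simple network condition holds. When it fails, they are not identified at any structure. "Almost every" refers to explicit finite-dimensional perturbations of an arbitrary baseline.

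Sharper statements hold when the quantile model is compared only with other linear rank-dependent models (Theorem 4.2). It is then enough that the type density be continuously differentiable, positive and constant on no line segment. In groups of three or more, every quantile model other than LIM is identified, including its total effect. If the density has $\beta\ge2$ bounded derivatives and an instrument-strength bound holds, identified and noncollinear coefficients can be estimated from $S$ networks at rate $S^{-(\beta-1)/(2\beta+1)}$. This rate is optimal in groups (Theorem 4.3).

This paper contributes to the literature on the identification of peer effects (Manski, 1993; Graham, 2008; Bramoullé et al., 2009; Blume et al., 2015). Brock and Durlauf (2001) showed that a known nonlinearity can resolve the reflection problem when unobservables are restricted. Shalizi and Thomas (2011) showed that latent homophily and influence are confounded in the absence of further assumptions. Existing remedies restrict how links form (Goldsmith-Pinkham and Imbens, 2013; Johnsson and Moon, 2021; Jochmans, 2023). Recent work on nonlinear norms uses exogenous characteristics (Boucher et al., 2024; Tchuente, 2026; Wang et al., 2026). Here the restriction on unobservables is smoothness.

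Two papers are especially close. Herstad et al. (2026) extend the quantile model to arbitrary linear rank weights, keeping an exogenous network, exogenous covariates and a high-level rank condition. Duffy and Mavroeidis (2026), building on Matzkin (2008), identify possibly kinked simultaneous systems nonparametrically, up to a rotation. They require predetermined variables that shift every equation, and I have no such variables. The contrast between a kinked mechanism and a smooth latent density comes from the regression kink design (Card et al., 2015), where the assignment rule is known. Related uses of piecewise linear structure appear in Mavroeidis (2021) and Kivva et al. (2022). The genericity proof combines jet transversality (Golubitsky and Guillemin, 1973) with the coefficient count behind Hilbert's (1902) observation that most analytic functions are not superpositions of analytic functions of fewer variables.

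Section 2 describes the model and Section 3 the underlying game. Section 4 contains the identification and estimation results, and Section 5 concludes. Proofs are in the appendices.

## 2 Rank-Dependent Peer Effects

There are $n\ge2$ agents in a directed, unweighted network $G$. Agent $i$ names a set of friends $N_i$, with $i\notin N_i$ and $d_i=|N_i|$. Her friends' outcomes, in increasing order, are $y_{i,(1)}\le\dots\le y_{i,(d_i)}$. A *group* is a network in which everyone names everyone else. Outcomes satisfy

$$y_i=\alpha_i+h_i(y),\qquad h_i(y)=H_i(x_i(y)),\tag{2.1}$$

where $\alpha_i$ is an unobserved type and $H_i$ is an unknown function. I treat two versions together.

- In the **separable** version, $x_i(y)=(y_{i,(1)},\dots,y_{i,(d_i)})$. Set $U_i=N_i$.
- In the **nonseparable** version, $x_i(y)=(y_i,y_{i,(1)},\dots,y_{i,(d_i)})$, so that peer effects can vary with the agent's own outcome. Set $U_i=N_i\cup\{i\}$. In this version I require $d_i\le n-2$ for all $i$.

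In both versions, $h_i$ depends only on the outcomes in $U_i$, and $|U_i|\le n-1$. I write $\partial_m H_i$ for the derivative with respect to the friend of rank $m$, and $\partial_0H_i$ for the derivative with respect to $y_i$, which is zero in the separable version.

**Assumption 2.1.** Each $H_i$ is infinitely differentiable on $\mathbb R^{|U_i|}$, and $\sup_x\sum_{m\ge0}|\partial_mH_i(x)|<1$.

The objects of interest are the *marginal peer effects*

$$\mu_{im}(x)=\frac{\partial_mH_i(x)}{1-\partial_0H_i(x)},\qquad m=1,\dots,d_i,$$

on the set $X_i$ of arguments whose peer entries are in increasing order. They are the slopes of the best response. In the separable version, $\mu_i=(\mu_{im})_m$ determines $H_i$ on $X_i$ up to a constant.

The quantile model sets $h_i=\sum_{\tau\in\mathcal T}\lambda_\tau q_{\tau,i}$, where $q_{\tau,i}$ is the sample $\tau$-quantile of $i$'s friends' outcomes and $\sum_\tau|\lambda_\tau|<1$. Since a sample quantile is a weighted average of order statistics,

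$$h_i(y)=\sum_{m=1}^{d_i}w^{(d_i)}_m\,y_{i,(m)},\tag{2.2}$$

with weights that are linear in $\lambda$. For every $d\ge1$ they sum to the *total effect* $\Lambda=\sum_\tau\lambda_\tau$. The LIM model has $w^{(d)}_m=\Lambda/d$.

Although $H_i$ is smooth, $h_i$ usually is not. I say that $H_i$ has a *kink* if $\partial_rH_i\ne\partial_{r+1}H_i$ at some point of $X_i$ where the friends of ranks $r$ and $r+1$ are tied. In (2.2), this means that the weights are not all equal.

## 3 Microfoundations

Let agent $i$ have utility $\alpha_iy_i-\frac12y_i^2+V_i(y_i,y_{i,(1)},\dots,y_{i,(d_i)})$, where $\partial V_i/\partial y_i=H_i$. Under Assumption 2.1, utility is strictly concave in $y_i$, and (2.1) is the first-order condition. The spillover and conformity preferences of Houndetoungan (2025) lead to (2.2) once the type is rescaled.

Order statistics are 1-Lipschitz in the sup norm, so $y\mapsto\alpha+h(y)$ is a contraction, as in his Proposition 3.1. The equilibrium is unique, and

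$$\Phi(y)=y-h(y)$$

is a bi-Lipschitz bijection from outcomes to types.

For a strict ordering $\sigma$ of the agents, let $C_\sigma$ be the open cone of outcome vectors with that ordering. Replacing each order statistic by the coordinate that realizes it on $C_\sigma$ defines a map $\Phi_\sigma$ on all of $\mathbb R^n$. This map equals $\Phi$ on the closure of $C_\sigma$. Its Jacobian is $I-W$ with $\|W\|_\infty$ bounded away from one. Hence $\Phi_\sigma$ is a smooth diffeomorphism, and its Jacobian determinant lies between two positive constants.

## 4 Identification and Estimation

The data consist of many independent subnetworks of bounded size. Only finitely many networks can then occur. I condition on one that has positive probability, and treat the distribution of $y$ given $G$ as known.

### 4.1 From the Game to the Distribution of Outcomes

**Assumption 4.1.** Conditional on $G$, the vector $\alpha$ has a positive, infinitely differentiable density $p$ on $\mathbb R^n$.

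The density may depend on $G$ in any way. For example, let $\alpha=\eta+\varepsilon$, where $\varepsilon$ is a nondegenerate Gaussian vector independent of $(\eta,G)$. Assumption 4.1 then holds for every joint distribution of $(\eta,G)$. The term $\eta$ can contain group shocks, contextual effects, endogenous covariates and the latent traits on which friendships are formed. The assumption excludes discrete outcomes and nonsmooth selection on the realized type.

A *structure* is a pair $(h,p)$ satisfying Assumptions 2.1 and 4.1. Its outcome density is

$$f(y)=p(\Phi_\sigma(y))\det D\Phi_\sigma(y),\qquad y\in C_\sigma.\tag{4.1}$$

Two structures, of the same version and on the same network, are *equivalent* if they give the same outcome distribution. A feature is *identified* at a structure if every equivalent structure shares it.

### 4.2 Instruments

A *tie point* is a vector $y$ with $y_j=y_k$ for exactly one pair $\{j,k\}$. It lies on a face shared by two cones. Let $\Phi_-$ and $\Phi_+$ be the smooth maps for the sides $y_k<y_j$ and $y_k>y_j$, and let $A_\pm=D\Phi_\pm(y)$. With $\nu=(e_k-e_j)/2$, define

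$$T(y)=A_-^{-1}A_+,\qquad b(y)=(T(y)-I)\nu .$$

Then $A_-b=v$, where $v=(A_+-A_-)\nu$. Direct calculation gives

$$v_l=\partial_rH_l-\partial_{r+1}H_l\quad\text{if } j,k\in N_l \text{ hold ranks } r \text{ and } r+1 \text{ in } N_l,\tag{4.2}$$

and $v_l=0$ if $l$ does not name both $j$ and $k$. Thus $v$ is the direct effect of the tie, and $b$ is its effect after equilibrium feedback.

If $\{j,k\}\not\subseteq U_i$, then $v_i=0$, and row $i$ of $A_-b=v$ reads

$$b_i(y)=\sum_{m=1}^{d_i}\mu_{im}(x_i(y))\,b_{i,(m)}(y),\tag{4.3}$$

where $b_{i,(m)}$ is the entry of $b$ for $i$'s friend of rank $m$. This is an instrumental variable equation whose exclusion restriction follows from the model. I call $(b_{i,(1)},\dots,b_{i,(d_i)})$ the *instrument vector*.

For example, suppose that $y_i=\alpha_i+H(y_l)$ and $y_l=\alpha_l+\lambda\max(y_j,y_k)$, where $\lambda\ne0$ and $j$ and $k$ name nobody. At a tie between $j$ and $k$, we have $b_l=-\lambda$ and $b_i=-\lambda H'(y_l)$. Their ratio is the peer effect at $y_l$.

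The difficulty is to recover $b$. It is a vector field, while the data provide one scalar density and $p$ is unknown. The next proposition shows that this is possible for almost every $p$. Let $K=n\cdot n!\,(4n+2)-1$. For a density $p_0$ and a symmetric polynomial $Q$ of degree at most $K$, define

$$p_Q(a)\propto p_0(a)\exp\big(Q(a)e^{-|a|^2}\big).$$

**Proposition 4.1.** *There is a class of densities, called regular and depending only on $n$, with the following properties.*

*(a) For every $p_0$ satisfying Assumption 4.1, $p_Q$ is regular for Lebesgue-almost every $Q$.*

*(b) If $p$ is regular, then for every network and every $h$ satisfying Assumption 2.1, $T(y)$ and $b(y)$ are identified at every tie point.*

The proof is in Appendix A. Because $Q$ is symmetric, the perturbation preserves any exchangeability that $p_0$ has. The proposition does not say that a particular density, such as the Gaussian, is regular.

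### 4.3 Nonparametric Identification

To identify $\mu_i(x)$ from (4.3), one needs $d_i$ linearly independent instrument vectors at the same $x$. One source of kinks can supply them all, because the friend who transmits the kink can occupy any rank.

**Condition F for agent $i$.** A directed path leads from $i$ to an agent $l$ such that $d_l\ge2$ and $N_l\not\subseteq U_i$.

In the separable version, the condition holds for every member of a group of three or more, since $i$ herself lies outside $U_i$. In the nonseparable version, it resembles the intransitive triad condition of Bramoullé et al. (2009).

A *perturbation* of the responses replaces each $H_l$ by $H_l+e^{-|x|^2}Q_l(x)$, where $Q_l$ is a polynomial of degree at most $2n^2$ and Assumption 2.1 is preserved. The admissible coefficients include a neighborhood of zero, and "almost every" refers to Lebesgue measure on them. This notion of genericity follows Hunt et al. (1992).

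**Theorem 4.1.** *Let Assumptions 2.1 and 4.1 hold, in either version of the model, and let $d_i\ge1$.*

*(a) If Condition F holds, then for any baseline responses, almost every perturbation of them, and every regular $p$, the function $\mu_i$ is identified on all of $X_i$.*

*(b) If Condition F fails, $\mu_i$ is not identified at any structure. On any network, $\mu_i$ is also not identified at a structure in which every $h_l$ is smooth.*

The proof is in Appendix B. Identification in part (a) is against all structures, regular or not. It covers the level of the marginal effects as well as their differences across ranks, and it covers points far from any tie among $i$'s friends. In the separable version, if every agent with friends is identified, the types are recovered up to constants. So is the equilibrium effect of any targeted shift in types.

The perturbations in Theorem 4.1 differ across agents. The next result covers responses that agents share, and gives an explicit condition that applies to the quantile model itself.

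**Proposition 4.2.** *Let Assumptions 2.1 and 4.1 hold, and let $p$ be regular.*

*(a) Suppose that some pair $\{j,k\}\not\subseteq U_i$ is named jointly by some but not all of $i$'s friends. Let the baseline responses and their perturbations depend on agents only through their degrees. Then $\mu_i$ is identified for almost every such perturbation. In the separable version, this applies to every group of three or more.*

*(b) In the separable version, suppose that $i$ has a friend $l$ such that $H_l$ has a kink, $N_l\cap N_i=\emptyset$, and no other friend of $i$ names two members of $N_l$. Then $\mu_i$ is identified at $(th,p)$ for all but countably many $t\in(0,1]$.*

Under the conditions of part (b), a quantile model can be distinguished from every separable alternative that gives $i$ different marginal effects, whatever its functional form.

### 4.4 The Quantile Model

I now restrict the alternatives, which removes the need for regularity. Call $\sum_m w_m y_{i,(m)}$ a *rank statistic on $N_i$*. Let $\mathcal L$ be the class of separable $h$ such that each $h_i$ is a rank statistic on $N_i$ with $\sum_m|w_{im}|<1$, and $\sum_mw_{im}$ has a common value $\Lambda$ for all agents with friends. This class contains the LIM model and the quantile model for every $\mathcal T$.

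In this subsection, type densities need only be positive and continuously differentiable. I say that $p$ is *nowhere flat* if it is constant on no nondegenerate line segment. The densities of $\eta+\varepsilon$ in Section 4.1 are nowhere flat, because they are positive, real analytic and vanish at infinity.

Let $\bar G$ be the row-normalized adjacency matrix, with zero rows for agents without friends. Define the vector functions

$$R(y)=h(y)-\Lambda\bar Gy,\qquad Z(y)=\bar G(I-\Lambda\bar G)^{-1}R(y).$$

**Theorem 4.2.** *Let $G$ have at least one link, let $h\in\mathcal L$ have the form (2.2), and let $p$ be nowhere flat. Consider identification within $\mathcal L$.*

*(a) If some $Z_i$ is not a rank statistic on $N_i$, then $h$ is identified. Otherwise, the identified set is the nondegenerate segment $\{h+t(\bar Gy-Z):t\in\mathbb R\}\cap\mathcal L$.*

*(b) If no agent has a friend with at least two friends, $h$ is not identified.*

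*(c) If some agent has such a friend, let $d$ be the largest degree among agents who are named by someone. Then $h$ is identified whenever*

$$\sum_{m=1}^d(-1)^{m-1}\binom{d-1}{m-1}w_m^{(d)}\ne0.\tag{4.4}$$

*(d) If $G$ is undirected and all agents have the same degree $d\ge2$, then $h$ is identified if and only if it is not the LIM model.*

The proof is in Appendix C. When $\mathcal T$ contains $0$ or $1$, condition (4.4) excludes only a hyperplane of coefficients $\lambda$. Part (d) includes groups of three or more, which is the setting of the reflection problem. If $\lambda\mapsto h$ is injective, so that the quantiles are not collinear, identifying $h$ identifies $\lambda$.

### 4.5 Estimation

Let $y_1,\dots,y_S$ now denote independent outcome vectors from subnetworks with network $G$. The nonparametric result yields a consistent estimator.

**Proposition 4.3.** *Let $\mathcal K$ be a set of structures that contains the true one and is compact under locally uniform convergence of $(H_l,\nabla H_l)_l$ and $p$. Choose the structure in $\mathcal K$ whose outcome distribution is closest to the empirical distribution in the bounded Lipschitz metric. If $\mu_i$ is identified, the resulting $\hat\mu_i$ converges to $\mu_i$ locally uniformly on $X_i$, almost surely.*

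For the quantile model, there is an explicit estimator. A *face* $F$ is a connected component of the set of tie points. It is an open subset of a hyperplane $V=\{y_j=y_k\}$, and $T$ is constant on it. Since $T$ is the identity on $V$, it is determined by

$$T\nu=\kappa\nu+u,\qquad \kappa=\det T>0,\quad u\in V.$$

Write $y=z+t\nu$ with $z\in V$ and $t=y_k-y_j$, and normalize $dz$ so that $dy=dz\,dt$. For a smooth $\chi$ with compact support in $F$, let $m^0_\pm(\chi)$ and $m^1_\pm(\chi)$ be the one-sided values and derivatives at zero of $t\mapsto\int\chi(z)f(z+t\nu)\,dz$. Appendix C shows that

$$m^0_+(\chi)=\kappa\,m^0_-(\chi),\qquad m^0_-(\partial_u\chi)=\kappa\,m^1_-(\chi)-\kappa^{-1}m^1_+(\chi).\tag{4.5}$$

The second equation is linear in $u$. On each face, fix test functions $\chi_0,\dots,\chi_M$ and require

$$m^0_-(\chi_0)\ge c_0,\qquad \sum_{a=1}^M m^0_-(\partial_{\xi}\chi_a)^2\ge c_0|\xi|^2\quad\text{for all }\xi\in V.\tag{4.6}$$

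This is an instrument-strength condition on observable quantities. Suitable test functions and $c_0>0$ exist whenever $p$ is nowhere flat.

Fix an integer $\beta\ge2$. Let $\Theta$ be a compact set of coefficients with $\sum_\tau|\lambda_\tau|<1$, each satisfying the identification condition of Theorem 4.2(a), and suppose that $\lambda\mapsto h$ is injective. Let $\mathcal C$ contain the pairs $(\lambda,p)$ such that $\lambda\in\Theta$, $p$ is positive, its partial derivatives of orders $0$ to $\beta$ are bounded by $L$, and (4.6) holds on every face.

The estimator has three steps.

1. For $a=0,1$, take a bounded kernel $\omega_a$ supported on $[0,1]$ with $\int\omega_a(t)t^r\,dt=\mathbf 1\{r=a\}$ for $0\le r<\beta$. With $\delta=S^{-1/(2\beta+1)}$, compute
$$\hat m^a_\pm(\chi)=\frac{(\pm1)^a}{S\delta^{a+1}}\sum_{s=1}^S\chi(z_s)\,\omega_a(\pm t_s/\delta).$$
2. On each face, obtain $\hat\kappa$ from the first equation in (4.5) with $\chi_0$. Obtain $\hat u$ by least squares from the second equation with $\chi_1,\dots,\chi_M$. These give $\hat T_F$. Set $\hat T_F=I$ if the step is undefined.
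3. Let $\hat\lambda$ minimize $\sum_F\|A_{F,-}(\lambda)\hat T_F-A_{F,+}(\lambda)\|^2$ over $\Theta$. With the Frobenius norm, this criterion is quadratic in $\lambda$.

**Theorem 4.3.** *(a) There is a constant $C$ such that, for all large $S$,*
$$\sup_{\mathcal C}\mathbb E|\hat\lambda-\lambda|^2\le C\,S^{-2(\beta-1)/(2\beta+1)}.$$

*(b) Let $G$ be a group of three or more. Suppose that $\mathcal C$ contains $(\lambda^0,\varphi)$, where $\lambda^0$ is interior to $\Theta$, $\varphi$ is the standard normal density, and the bounds involving $L$ and $c_0$ hold strictly. Then there is $c>0$ such that, for all large $S$, every estimator $\tilde\Lambda$ of the total effect satisfies*
$$\sup_{\mathcal C}\mathbb E|\tilde\Lambda-\Lambda|^2\ge c\,S^{-2(\beta-1)/(2\beta+1)}.$$

Both results of this subsection are proved in Appendix D. The exponent does not depend on $n$, and the rate approaches $S^{-1/2}$ as $\beta$ grows. The constants do depend on $n$, and the number of faces grows factorially, so the estimator is suited to small subnetworks.

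## 5 Conclusion

Quantile peer effects were introduced to describe heterogeneous influence. This paper shows that they are also a source of identification. When types have a smooth density, the kinks created by rank dependence generically reveal the whole response function of every agent who satisfies Condition F, however types are correlated. Responses that are smooth in peer outcomes, such as LIM, have no such kinks and remain unidentified.

The results require continuous outcomes observed without error, and many independent subnetworks. They do not separate spillovers from conformity, which enter (2.2) through the same coefficients. Convergence rates in the nonparametric model, and inference from a single large network, remain open.

# Appendices

## A Proof of Proposition 4.1

Let $J=\binom{n+K}{n-1}$, the dimension of the space of polynomials of degree at most $K+1$ in $n-1$ variables. Note that $J>n$. The space $\mathcal P$ of polynomials of degree at most $K$ in $n$ variables has dimension

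$$\binom{n+K}{n}=\frac{K+1}{n}\,J=n!\,(4n+2)J.\tag{A.1}$$

For a smooth map $\Xi$ and a function $q$, write $\Xi^*q=(q\circ\Xi)\det D\Xi$.

Call a polynomial map $P:\mathbb R^n\to\mathbb R^n$ of degree at most $K+1$ *sparse* if $P(0)=0$, $DP(0)$ is invertible, and each $P_i(\xi)-\xi_i$ omits at least one variable. Let $\mathcal B$ be the set of $q\in\mathcal P$ for which there are sparse maps $P_1,\dots,P_4$ such that the germ $\Xi=P_1\circ P_2^{-1}\circ P_3\circ P_4^{-1}$ at zero satisfies:

1. $D\Xi(0)=I+u\ell^\top$, where $u$ and $\ell$ are nonzero and $\ell^\top u=0$;
2. $\Xi^*q$ and $q$ have the same Taylor expansion at zero to order $K$.

A density $p$ is **regular** if, for every $a$, the Taylor polynomial of order $K$ of $\xi\mapsto p(a+\xi)$ lies outside $\mathcal B$.

I use the following facts about semialgebraic sets (Bochnak et al., 1998, Chapters 2 and 9). A projection of such a set is semialgebraic and has no larger dimension. The dimension of the set is at most that of its projection plus the largest dimension of a fiber. A set of dimension $r$ is a finite union of smooth manifolds of dimension at most $r$.

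**Lemma A.1.** *The set $\mathcal B$ is semialgebraic, is invariant under scalar multiplication, and has dimension at most $(4n+1)J$.*

*Proof.* The Taylor coefficients of $\Xi$ are rational functions of the coefficients of $P_1,\dots,P_4$. The set of tuples $(P_1,\dots,P_4,q)$ satisfying conditions 1 and 2 is therefore semialgebraic. The quadruples of sparse maps form a set of dimension at most $4nJ$.

Fix a quadruple satisfying condition 1. The solutions $q$ of condition 2 form a linear space. If $q_m$ is the lowest nonzero homogeneous part of a solution, then $q_m\circ D\Xi(0)=q_m$, because $\det D\Xi(0)=1$. Iterating gives
$$q_m\big(\xi+r(\ell^\top\xi)u\big)=q_m(\xi)\quad\text{for all positive integers }r.$$
The left side is a polynomial in $r$, so it is constant in $r$. Hence $(\ell^\top\xi)\,\partial_uq_m(\xi)=0$ for all $\xi$, and so $\partial_uq_m=0$. Thus $q_m$ is a polynomial in $n-1$ linear coordinates.

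Filter the solution space by lowest degree. Its dimension is at most the sum, over $m\le K$, of the dimensions of these spaces of leading parts, which is at most $J$. The set of tuples therefore has dimension at most $4nJ+J$, and so does its projection $\mathcal B$. ∎

**Proof of part (a).** By Lemma A.1, the normalizing constant of $p_Q$ can be ignored. For $a\in\mathbb R^n$ and $q\in\mathcal P$ with $q(0)>0$, let $\Gamma(a,q)\in\mathcal P$ be the Taylor polynomial of order $K$, at $a$, of
$$a'\mapsto e^{|a'|^2}\log\frac{q(a'-a)}{p_0(a')}.$$
The map $\Gamma$ is smooth. If the unnormalized $p_Q$ has centered Taylor polynomial $q$ at $a$, then $Q=\Gamma(a,q)$, because a polynomial of degree at most $K$ equals its own Taylor polynomial.

Every $Q$ for which $p_Q$ is not regular therefore lies in the image under $\Gamma$ of a subset of $\mathbb R^n\times\mathcal B$. This image has Hausdorff dimension at most $n+(4n+1)J<(4n+2)J$.

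The dimension of the symmetric polynomials in $\mathcal P$ is the number of orbits of monomials under permutation. By (A.1), it is at least $(4n+2)J$. The exceptional $Q$ thus form a null set among symmetric polynomials. ∎

**Proof of part (b).** Let $(\tilde h,\tilde p)$ be equivalent to $(h,p)$, and let $y$ be a tie point on the face $F$. By (4.1) and continuity, $\Phi_-^*p=\tilde\Phi_-^*\tilde p$ on one adjacent cone and $\Phi_+^*p=\tilde\Phi_+^*\tilde p$ on the other. All four functions are smooth on $\mathbb R^n$, and $y$ is in the closure of both cones. Both identities therefore hold for Taylor series at $y$. Define
$$\Xi=\Phi_+\circ\tilde\Phi_+^{-1}\circ\tilde\Phi_-\circ\Phi_-^{-1}.$$
This map fixes the hypersurface $\Phi(F)$ pointwise. Applying the two identities in turn shows that $\Xi^*p$ and $p$ have the same Taylor series at $a=\Phi(y)$.

At order zero, this gives $\det D\Xi(a)=1$, since $p(a)>0$. As $D\Xi(a)$ is the identity on a hyperplane, it equals $I+u\ell^\top$ with $\ell\ne0$ and $\ell^\top u=0$.

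Each $h_i$ and $\tilde h_i$ depends on at most $n-1$ coordinates. The centered Taylor polynomials of order $K+1$ of $\Phi_\pm$ and $\tilde\Phi_\pm$ at $y$ are therefore sparse, and they determine $\Xi$ to order $K+1$. If $u\neq0$, the Taylor polynomial of $p$ at $a$ belongs to $\mathcal B$, contradicting regularity. Hence
$$I=D\Xi(a)=A_+\tilde A_+^{-1}\tilde A_-A_-^{-1}=A_-\,T\,\tilde T^{-1}A_-^{-1}.$$
Thus $T=\tilde T$, and so $b=\tilde b$. ∎

## B Proofs of Theorem 4.1 and Proposition 4.2

Fix $i$ and write $d=d_i$. A tie point is *above $x$* if $x_i(y)=x$ and its tied pair is not contained in $U_i$. Call $x$ *relevant* if the instrument vectors at tie points above $x$ span $\mathbb R^d$.

If $p$ is regular, equivalent structures share $b$, and each satisfies (4.3). They therefore share $\mu_i(x)$ at every relevant $x$. By continuity, $\mu_i$ is identified whenever the relevant points are dense in $X_i$.

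Tie points above $x$ can be constructed as follows. Let $x$ have distinct entries, and take a pair $\{j,k\}$ with $k\notin U_i$. Assign the peer entries of $x$ to $i$'s friends in any order. In the nonseparable version, also set $y_i$ equal to the first entry of $x$. Give all remaining agents other than $k$ new, distinct values, and set $y_k=y_j$.

**Lemma B.1.** *Suppose that there is a separable model $h^\circ$ satisfying Assumption 2.1, with linear $H^\circ_l$, under which every $x\in X_i$ with distinct entries is relevant. Then, for any baseline and almost every perturbation, the relevant points are dense. If the baseline and $h^\circ$ depend on agents only through degrees, the same holds for almost every perturbation of that form.*

*Proof.* Fix $x$ with distinct entries. Choose tie points $y^1,\dots,y^d$ above $x$ whose instrument vectors are independent under $h^\circ$. At these points, $A_-$ and $v$ are affine in the coefficients of the perturbation. The determinant of the $d$ instrument vectors is therefore a rational function of those coefficients, and its denominator is nonzero whenever Assumption 2.1 holds.

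The determinant depends on the responses only through the gradients of the $H_l$ at the points $x_l(y^m)$. There are at most $n^2$ such points. Polynomials of degree at most $2n^2$ can take prescribed values and gradients at that many distinct points: for each point, multiply an affine function by the product of the squared distances to the others. Multiplication by the nonvanishing function $e^{-|x|^2}$ preserves this property.

We can thus choose coefficients, not necessarily admissible, that make every required gradient equal to the constant gradient of $H^\circ_l$, with own derivative zero. In the second case of the lemma, one polynomial per degree suffices. At these coefficients the determinant equals its nonzero value under $h^\circ$. Its numerator is therefore a nonzero polynomial, and vanishes only on a null set. Taking the union of these null sets over a countable dense set of $x$ completes the proof. ∎

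**Proof of Theorem 4.1(a).** Let $l$ be as in Condition F. Then $l\ne i$, since $N_i\subseteq U_i$. Take a shortest path $i\to j_1\to\dots\to j_r=l$. The only friend of $i$ on this path is $j_1$.

Define $h^\circ$ as follows. Give $l$ small, positive, strictly increasing rank weights. Give $j_1,\dots,j_{r-1}$ small, positive, equal weights. Give every other agent zero weights.

Choose distinct $j,k\in N_l$ with $k\notin U_i$. At any tie point for this pair, (4.2) gives $v=v_le_l$ with $v_l\ne0$. An agent with zero weights has a zero entry in $b$. Moreover, $A_-=I-W$ with $W\ge0$, and $W$ is positive along the path from $j_1$ to $l$. Hence
$$b_{j_1}=v_l\sum_{s\ge0}(W^s)_{j_1l}\ne0.$$
If $j_1$ holds rank $m$ among $i$'s friends, the instrument vector is a nonzero multiple of $e_m$. For any $x$ with distinct entries, the construction above can place $j_1$ at every rank. Thus $x$ is relevant, and Lemma B.1 applies. ∎

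**Proof of Theorem 4.1(b).** Let $\psi$ be a smooth function with compact support in the set of $x\in X_i$ with distinct entries. Choose it so that at some point $\partial_1\psi\ne0$ and all its other partial derivatives vanish. Replace $H_i$ by $H_i+\epsilon\psi$ and leave the other responses unchanged. For small $\epsilon\ne0$, Assumption 2.1 still holds and $\mu_i$ changes. Let $\tilde\Phi$ be the new map, and define
$$\Psi(a)=\tilde\Phi(\Phi^{-1}(a))=a-\epsilon\,\psi\big(x_i(\Phi^{-1}(a))\big)e_i.$$

I first show that $\Psi$ is smooth. Suppose that Condition F fails, and let $\mathcal R$ consist of $i$ and all agents reachable from her. The equations for $\mathcal R$ form a closed subsystem, and $U_i\subseteq\mathcal R$. Every $l\in\mathcal R$ has $d_l\le1$ or $N_l\subseteq U_i$. The subsystem is therefore smooth, with invertible Jacobian, wherever the outcomes in $U_i$ are distinct. Near the corresponding $a$, the inverse function theorem shows that $x_i(\Phi^{-1}(a))$ is smooth. Near any other $a$, the term involving $\psi$ vanishes identically. If instead every $h_l$ is smooth, then $\Phi^{-1}$ is smooth everywhere, and the same two cases apply.

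The map $\Psi$ is a bijection. On $\Phi(C_\sigma)$, its Jacobian determinant is $\det D\tilde\Phi_\sigma/\det D\Phi_\sigma$, which is bounded below by a positive constant. These sets have dense union, so the bound holds everywhere. Thus $\Psi$ is a smooth diffeomorphism, and $\tilde\alpha=\Psi(\alpha)$ has a smooth positive density. Since $\tilde\Phi^{-1}(\tilde\alpha)=\Phi^{-1}(\alpha)$, the two structures are equivalent. ∎

**Proof of Proposition 4.2(a).** Let $N^\circ$ be the set of $i$'s friends who name both $j$ and $k$. In $h^\circ$, give every agent weight $\epsilon m$ on her friend of rank $m$. At a tie between $j$ and $k$, we have $v_l=-\epsilon\mathbf 1\{j,k\in N_l\}$ and $A_-=I+O(\epsilon)$.

As $\epsilon\to0$, the instrument vector divided by $-\epsilon$ converges to the indicator of the ranks held by $N^\circ$. These ranks can be any subset of size $|N^\circ|$. Since $0<|N^\circ|<d$, such indicators span $\mathbb R^d$. Under $h^\circ$, the vector $b$ depends only on the ordering, so one small $\epsilon$ works for all $x$. Lemma B.1 applies.

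In a separable group with $n\ge3$, take the pair $\{i,j\}$ with $j\in N_i$. Then $N^\circ=N_i\setminus\{j\}$, as required. ∎

**Proof of Proposition 4.2(b).** By continuity, the kink of $H_l$ occurs at some ordered vector $x^\circ$ with exactly one tie. Fix $x$ whose entries are distinct from each other and from those of $x^\circ$.

Since $N_l\cap N_i=\emptyset$, for each $m\le d$ there is a tie point above $x$ at which $x_l(y)=x^\circ$ and $l$ holds rank $m$ among $i$'s friends. No other friend of $i$ names both tied agents. Under the responses $th$, the instrument vector at this point is therefore $t\,v_le_m+O(t^2)$, where $v_l\ne0$ is computed from $H_l$.

The determinant of these $d$ vectors is rational in $t$ and is nonzero for small $t>0$, so it has finitely many zeros. A countable dense set of $x$ gives countably many exceptional values of $t$. ∎

## C Proof of Theorem 4.2

For $h\in\mathcal L$, the map $\Phi_\sigma$ is a matrix $A_\sigma$.

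**Lemma C.1.** *Equations (4.5) hold. If $p$ is nowhere flat, then $\tilde h\in\mathcal L$ belongs to the identified set if and only if $\tilde\Phi=B\Phi$ for a constant matrix $B$. This is equivalent to $\tilde T_F=T_F$ on every face.*

*Proof.* Fix a face and let $g(y)=p(A_-y)\det A_-$. For $z\in F$ and small $|t|$, equation (4.1) gives
$$f(z+t\nu)=\begin{cases}g(z+t\nu),&t<0,\\ \kappa\,g\big(z+t(\kappa\nu+u)\big),&t>0.\end{cases}$$
Multiply by $\chi(z)$ and integrate. The limits at zero give the first equation in (4.5). The derivatives give
$$m^1_+(\chi)=\kappa^2m^1_-(\chi)+\kappa\int\chi\,\partial_ug\,dz,$$
and integration by parts within $V$ gives the second equation.

Equivalent structures have the same functionals $m^a_\pm$, and hence the same $\kappa$. Also $m^0_-(\partial_{u-\tilde u}\chi)=0$ for all $\chi$, so $\partial_{u-\tilde u}g=0$ on $F$. If $u\ne\tilde u$, then $g$, and hence $p$, is constant on a segment. Therefore $\tilde T_F=T_F$. The same argument shows that the linear functionals $\xi\mapsto m^0_-(\partial_\xi\chi)$ have no common nonzero null vector. This proves that the test functions in (4.6) exist.

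The equality $\tilde T_F=T_F$ says that $\tilde A_\sigma A_\sigma^{-1}$ is the same on the two cones adjacent to $F$. Any two orderings are joined by adjacent transpositions. Equality on all faces is thus equivalent to $\tilde\Phi=B\Phi$ with $B$ constant. Conversely, if $\tilde\Phi=B\Phi$, then $B$ is invertible, and the types $B\alpha$ give an equivalent structure. ∎

**Proof of parts (a) and (b).** Under a uniformly random ordering, each friend of $i$ holds each rank with probability $1/d_i$. The average of $A_\sigma$ is therefore $I-\Lambda\bar G$. Averaging $\tilde A_\sigma=BA_\sigma$ and setting $t=\tilde\Lambda-\Lambda$ gives
$$B=I-t\,\bar G(I-\Lambda\bar G)^{-1}.$$
Since $\Phi(y)=(I-\Lambda\bar G)y-R(y)$, the equation $\tilde\Phi=B\Phi$ becomes $\tilde h=h+t(\bar Gy-Z)$.

If $t\ne0$, this $\tilde h$ can belong to $\mathcal L$ only if every $Z_i$ is a rank statistic on $N_i$. Conversely, in that case it belongs to $\mathcal L$ for all small $t$. Its total effect is $\Lambda+t$, because $Z(\mathbf 1)=0$. This proves (a).

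In case (b), $R_j=0$ for every agent $j$ who is named by someone. Hence $\bar GR=0$ and $Z=(I-\Lambda\bar G)^{-1}\bar GR=0$. ∎

For the remaining parts, I use Möbius coefficients. For a function $\phi$ and a set of agents $I$ with $|I|\ge2$, let
$$[I]\phi=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\phi(\mathbf 1_{I'}).$$
This is linear in $\phi$ and vanishes on linear functions. Let $\phi$ be a rank statistic on $N$. Then $[I]\phi=0$ unless $I\subseteq N$. For $I\subseteq N$, it is the finite difference of order $|I|$, at zero, of the sum of the $r$ top-ranked weights as a function of $r$. In particular:

- the coefficient is the same for all subsets of $N$ of a given size;
- $[N]\phi$ is the expression in (4.4) when $|N|=d$ and the weights are $w^{(d)}$;
- all coefficients vanish if and only if the weights are equal.

Suppose that $h$ is not identified, and let $E=(I-\Lambda\bar G)^{-1}R$. Then $Z=\bar GE$ and $E=R+\Lambda Z$. By part (a), $Z_j$ and $E_j$ are rank statistics on $N_j$ for every $j$.

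**Proof of part (c).** Let $\gamma\ne0$ be the expression in (4.4), and let $|I|=d$. A named agent $j$ has at most $d$ friends, so $[I]E_j=0$ unless $N_j=I$. If $N_j=I$, each $k\in I$ is named and has $N_k\ne I$, so $[I]Z_j=0$ and $[I]E_j=[I]R_j=\gamma$. Consequently, for every agent $i$ with friends,
$$[I]Z_i=\frac{\gamma}{d_i}\,\#\{j\in N_i:N_j=I\}.\tag{C.1}$$

Let $l$ be a named agent of degree $d$, and let $i$ be any agent who names her. By (C.1), $[N_l]Z_i\ne0$, so $N_l\subseteq N_i$. Since $l\in N_i\setminus N_l$, we get $d_i>d$. Thus every agent who names $l$ has degree greater than $d$.

Choose $I\subseteq N_i$ of size $d$ that contains $l$. As $Z_i$ is a rank statistic, $[I]Z_i=[N_l]Z_i\ne0$. By (C.1), some agent $j$ has $N_j=I$. This agent names $l$ and has degree $d$, a contradiction. ∎

**Proof of part (d).** If $h$ is the LIM model, then $Z=0$ and $h$ is not identified. Conversely, suppose that $h$ is not identified. Take $I$ with $|I|\ge2$ and $j\in I$. Since $j\notin N_j$, we have $[I]Z_j=0$. Every $l$ with $[I]E_l\ne0$ names $j$, and so belongs to $N_j$. Therefore
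$$\sum_l[I]E_l=d\,[I]Z_j=0.$$
The columns of $\bar G$ sum to one, so $\sum_lR_l=(1-\Lambda)\sum_lE_l$, and $\sum_l[I]R_l=0$. All agents with $I\subseteq N_l$ contribute the same coefficient to this sum, and the others contribute zero. Taking subsets $I$ of one friend set, of sizes $2,\dots,d$, shows that all coefficients vanish. The weights are thus equal. ∎

## D Proofs of Proposition 4.3 and Theorem 4.3

**Proof of Proposition 4.3.** By (4.1), convergence in $\mathcal K$ implies convergence of the outcome densities almost everywhere, and hence in total variation by Scheffé's lemma. The empirical distribution converges almost surely to the true one in the bounded Lipschitz metric, so the fitted distribution does too. Every subsequence of fitted structures has a convergent subsequence. Its limit is equivalent to the true structure, and therefore has the same $\mu_i$. ∎

**Proof of Theorem 4.3(a).** Constants below are uniform over $\mathcal C$. Each test function has compact support in its face. For small $|t|$, the function $t\mapsto\int\chi(z)f(z+t\nu)\,dz$ therefore has $\beta$ bounded derivatives on each side of zero.

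Taylor's formula and the kernel moments show that $\hat m^a_\pm$ has bias $O(\delta^{\beta-a})$. Its variance is $O(S^{-1}\delta^{-2a-1})$. Let $e$ be the largest error among the finitely many estimates used in step 2. Then
$$\mathbb Ee^2\le CS^{-2(\beta-1)/(2\beta+1)}.$$
The quantity $\kappa$ is bounded above and away from zero on $\Theta$, and the functionals $m^a_\pm$ that we use are bounded. By (4.6), there is $e_0>0$ such that $\max_F\|\hat T_F-T_F\|\le Ce$ whenever $e\le e_0$.

Consider the population residual
$$\lambda'\mapsto\big(A_{F,-}(\lambda')T_F-A_{F,+}(\lambda')\big)_F.$$
It is affine and vanishes at the true $\lambda$. Its linear part is injective. Otherwise, a nearby $\lambda'\ne\lambda$ would have the same matrices $T_F$, and Appendix C would give $h(\lambda')=h(\lambda)$. The smallest singular value of the linear part is continuous in $\lambda$, so it is bounded below on $\Theta$.

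On $\{e\le e_0\}$, the sample and population residuals differ by at most $Ce$, uniformly over $\Theta$. The minimizing property of $\hat\lambda$ then gives $|\hat\lambda-\lambda|\le Ce$. On $\{e>e_0\}$, the same bound holds because $\Theta$ is bounded. ∎

**Proof of Theorem 4.3(b).** Let $\delta=S^{-1/(2\beta+1)}$ and $\epsilon=\eta\delta^{\beta-1}$, where $\eta>0$ is a small constant. Obtain $\lambda^1$ by adding $\epsilon$ to one coordinate of $\lambda^0$. The total effects differ by $\epsilon$. Let $\Phi_0$ and $\Phi_1$ be the corresponding maps, and let $\Psi=\Phi_0\circ\Phi_1^{-1}$.

In a group, the matrices $A_\sigma(\lambda)$ are conjugate by permutations, so their determinant does not depend on $\sigma$. It follows that the density $p^*\propto\varphi\circ\Psi$, paired with $\lambda^1$, gives exactly the same outcome distribution as $(\lambda^0,\varphi)$. This density is Lipschitz but need not be smooth, so I smooth it.

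The map $\Psi-\mathrm{id}=(\Phi_0-\Phi_1)\circ\Phi_1^{-1}$ vanishes at zero and has Lipschitz constant at most $C\epsilon$. It is locally linear away from a bounded number of hyperplanes. Let $\Psi_\delta$ be the convolution of $\Psi$ with a smooth, even probability kernel, rescaled to be supported in the ball of radius $\delta$. Such a kernel reproduces linear maps. Hence $\Psi_\delta=\Psi$ outside the $\delta$-neighborhood $O_\delta$ of the hyperplanes, and
$$|\Psi_\delta-\Psi|\le C\epsilon\delta,\qquad \|D^r(\Psi_\delta-\mathrm{id})\|_\infty\le C\epsilon\delta^{1-r}\le C\eta\quad(1\le r\le\beta).$$

Let $p_1\propto\varphi\circ\Psi_\delta$. As $S\to\infty$, the normalizing constant tends to one and $p_1\to\varphi$ uniformly. By the chain rule, the derivative bounds of $p_1$ exceed those of $\varphi$ by at most $C\eta+o(1)$. The quantities in (4.6) are continuous in $\lambda$ and under uniform convergence of $p$. Hence $(\lambda^1,p_1)\in\mathcal C$ for small $\eta$ and large $S$.

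The gradient of $\sqrt\varphi$ has Gaussian decay, so
$$\int\Big(\sqrt{\varphi\circ\Psi_\delta}-\sqrt{\varphi\circ\Psi}\Big)^2\le C\epsilon^2\delta^2\int_{O_\delta}e^{-c|a|^2}\,da\le C\epsilon^2\delta^3=\frac{C\eta^2}{S}.$$
Normalizing the two functions changes this bound only by a constant factor. The outcome distributions under $(\lambda^1,p_1)$ and $(\lambda^0,\varphi)$ are the images of $p_1$ and $p^*$ under the same map $\Phi_1^{-1}$. Their squared Hellinger distance is therefore at most $C\eta^2/S$.

For small $\eta$, the two distributions of the sample are at total variation distance at most $1/2$. Under one of them, any estimator errs by at least $\epsilon/2$ with probability at least $1/4$ (Tsybakov, 2009, Theorem 2.2). The worst-case mean squared error is at least $\epsilon^2/16$, which proves the claim. ∎
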